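# A Short Proof of the Complexity Bound for Belief Matrix Scaling by the Barrier Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— Balakrishnan, Hwang and Tomlin scale an almost scalable $m\times n$ matrix to prescribed row and column sums by minimizing the Kullback-Leibler distance with a logarithmic barrier method. Their main theorem bounds the cost of $\epsilon$-optimality by $\mathcal O(m^2n^2(m+n)^2\log(mn/\epsilon))$. We derive this theorem from one identity and three elementary inequalities, without self-concordance, duality gaps or quadratic convergence. Under the same conventions (real arithmetic, fixed parameters, and a count that begins at the first center), we obtain the sharper bound $\mathcal O(mn(m+n)^3\log(mn/\epsilon))$. We also construct an initial point by network flows. With it, the bound covers the entire computation whenever the sum of the prescribed row sums is polynomial in $mn$, as it is for belief matrices.**

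## I. Introduction

A system that tracks several objects can record what it knows about their identities in a belief matrix, whose $(i,j)$ element is the probability that object $j$ has identity $i$. A new observation usually disturbs the row and column sums, which must then be restored.

Suppose, for example, that two objects have been completely confused, and that a sensor then recognizes the second one. The prior
$$\begin{bmatrix}1/2&0\\ 1/2&1\end{bmatrix}\quad\text{must be scaled to}\quad\begin{bmatrix}1&0\\0&1\end{bmatrix}.$$
Sinkhorn's alternating normalization of rows and columns [17] approaches the answer slowly, because a positive element has to be driven to zero. To handle such priors, Balakrishnan, Hwang and Tomlin [2] minimize the Kullback-Leibler (KL) distance from the prior by a barrier method. Their main result ([2], Theorem 4) is that its complexity is
$$\mathcal O\big(m^2n^2(m+n)^2\log(mn/\epsilon)\big).\tag{1}$$

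The proof in [2] invokes the theory of self-concordant functions ([3], [14]). That theory supplies a duality gap on the central path, a comparison of consecutive centers, and analyses of the damped and quadratic phases of Newton's method. Kortanek and Zhu [12] had earlier obtained iteration bounds of the same kind under a scaled Lipschitz condition. These are the closest analyses that we know. Other scaling algorithms, some of them faster, appear in [13], [16], [5], [4] and [8]. They are different methods, and their scaling guarantees concern the error in the row and column sums.

The contribution of this paper is a direct proof of (1), given in full in Section V and citing no other result. One identity shows that either the Newton step makes progress or the current point is already accurate. A single potential then counts the steps of the whole run, so that no iterate is ever compared with a center. For linear programs, a bound on the gap read from the Newton step is familiar from large-step barrier methods such as Gonzaga's [10], and counting steps with a logarithmic potential goes back to Karmarkar [11]. Our point is that for the KL-distance these two ideas suffice, and each takes a few lines.

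The count in [2] treats the initial barrier parameter as a constant and omits the first centering step. Section III supplies an initial point that accounts for both. Section II includes, for completeness, the classical proof that the optimum is the Sinkhorn limit ([2], Theorem 2). Neither of these arguments is needed for (1) as it is counted in [2].

## II. Sinkhorn Scaling and the Kullback-Leibler Distance

### A. The optimization problem

Let $A=(a_{ij})$ be a nonnegative $m\times n$ matrix with support $S$. Let $r$ and $c$ be the prescribed positive row and column sums, with common total $K$, and put $N=mn$. We denote by $P$ the set of nonnegative matrices that have these sums and vanish outside $S$.

*Definition 1:* $A$ is *almost scalable* if $P$ is nonempty.

By the max-flow min-cut theorem, this is the zero-minor condition used in [2] and [13]. It includes the exactly scalable case, and we assume it throughout. Writing $e$ for a position $(i,j)$, let
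$$D(z\,\|\,x)=\sum_{e:\,z_e>0}z_e\log\frac{z_e}{x_e},\qquad f(x)=D(x\,\|\,A),\qquad f^*=\min_P f .$$
A matrix $x$ is *$\epsilon$-optimal* if $x\in P$ and $f(x)-f^*\le\epsilon$.

As in the opening example, some positions of $S$ may vanish on all of $P$. Let $E$ be the set of remaining positions, and let $P^\circ$ consist of the matrices in $P$ that are positive on $E$. This set is nonempty by convexity.

Arithmetic operations, comparisons and logarithms of real numbers are counted at unit cost. We make no claim about bit complexity.

### B. The Sinkhorn limit

Let $X_0=A$. For even $k$, obtain $X_{k+1}$ by scaling the rows of $X_k$ to the sums $r$. For odd $k$, scale its columns to the sums $c$. The following argument is essentially Csiszár's [7]. It uses Pinsker's inequality [6]: $D(z\,\|\,x)\ge\|z-x\|_1^2/(2K)$ for nonnegative arrays with total $K$, where the norm is taken elementwise.

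*Theorem 1:* The matrices $X_k$ converge to the unique minimizer $B$ of $f$ on $P$. Every $\epsilon$-optimal $x$ satisfies $\|x-B\|_1^2\le2K\epsilon$.

*Proof:* For $k\ge1$, $X_k$ has support $S$ and total $K$. If step $k$ corrects row sums $\rho$, then for every $z\in P$,
$$D(z\,\|\,X_k)-D(z\,\|\,X_{k+1})=\sum_{i,j}z_{ij}\log\frac{r_i}{\rho_i}=D(r\,\|\,\rho),\tag{2}$$
and similarly for columns. The right side does not depend on $z$. Hence any minimizer $B$ of $f$ also minimizes each $D(\cdot\,\|\,X_k)$ on $P$.

For $k\ge1$ the differences (2) are nonnegative, with sum at most $D(B\,\|\,X_1)$. They therefore tend to zero, and every cluster point $Y$ of the bounded sequence $(X_k)$ lies in $P$. Along a subsequence tending to $Y$, we have $D(B\,\|\,X_k)\le D(Y\,\|\,X_k)\to0$, so $Y=B$. This proves convergence and uniqueness. Finally, apply Pinsker's inequality to the first term on the right of $f(x)-f^*=D(x\,\|\,X_k)-D(B\,\|\,X_k)$, and let $k\to\infty$. ∎

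## III. Feasibility and the Initial Point

A good initial point has moderate cost and no needlessly small element. We use two classical algorithms for networks with $V$ nodes and $M$ arcs:

1. A maximum flow can be found in $\mathcal O(V^3)$ operations [9].
2. An uncapacitated minimum-cost flow with linear costs, together with optimal node potentials, can be found in $\mathcal O(V\log V\,(M+V\log V))$ operations [15].

Preprocessing by a linear assignment problem appears in [13]. The link between centers and coordinatewise maxima over sublevel sets appears, for linear programs, in [1].

*Proposition 1:* In $\mathcal O(mn(m+n)^3)$ operations one can find $E$ and a point $x^0\in P^\circ$ such that, for all $x\in P^\circ$,
$$\frac{f(x^0)-f(x)}K+\sum_{e\in E}\log\frac{x_e}{x^0_e}\le N+(2N+1)\log N.\tag{3}$$

*Proof:* Regard $P$ as a set of flows from rows to columns, and minimize the linear cost $-\sum_{e\in S}x_e\log a_e$. This gives $\hat x\in P$ and potentials $p,q$ whose reduced costs $s_{ij}=-\log a_{ij}-p_i-q_j$ satisfy $s_e\ge0$ and $s_e\hat x_e=0$ on $S$. Put
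$$\ell(x)=\frac1K\sum_{e\in S}s_ex_e,\qquad Q=\{x\in P:\ s_ex_e\le K\text{ for all }e\in S\}.$$
For each $e\in S$, maximize $x_e$ over $Q$, and let $x^0$ be the average of the $|S|$ maximizers.

The set $Q$ contains $\hat x$ and is described by the arc capacities $K/\max\{1,s_e\}$. The maximization for $e=(i,j)$ is therefore one maximum-flow problem. We send flow from $j$ to $i$ in the residual network of $\hat x$ with $e$ removed, up to the spare capacity of $e$, and return it along $e$. This gives the operation count.

By construction, $\ell(x^0)\le N$, and $y\le Nx^0$ elementwise for every $y\in Q$. Given $x\in P$, write $\ell=\ell(x)$. Since $s_ex_e\le K\ell$, the matrix $(x+\ell\hat x)/(1+\ell)$ lies in $Q$. Consequently
$$x\le N(1+\ell)\,x^0\le N^2\exp(\ell/N)\,x^0 .$$
Thus the support of $x^0$ is $E$, and the sum in (3) is at most $2N\log N+\ell$.

On $P$, the function $f(x)/K$ equals a constant, plus $\ell(x)$, minus the entropy of $x/K$. That entropy lies in $[0,\log N]$, so the first term of (3) is at most $N-\ell+\log N$. Adding the two bounds proves (3). ∎

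## IV. Scaling by the Barrier Method

### A. The barrier function and the Newton step

From here on, products, quotients and functions of $m\times n$ arrays are taken elementwise, and $\sum$ denotes the sum over $E$. For $t>0$ and $x\in P^\circ$, let
$$F_t(x)=t\,(f(x)-f^*)-\sum\log x .$$
The constant $f^*$ has no effect on the algorithm. The gradient and Hessian are
$$g=t\log(x/a)+t-1/x,\qquad H=\operatorname{diag}\big((1+tx)/x^2\big).$$
Let $W$ be the space of arrays on $E$ whose row and column sums are zero. The Newton step is the unique $\Delta\in W$ such that
$$(g+H\Delta)^{\mathrm T}h=0\quad\text{for all }h\in W.\tag{4}$$
Write $\delta=\Delta/x$. The equality-constrained Newton decrement $\lambda\ge0$ is given by
$$\lambda^2=-g^{\mathrm T}\Delta=\Delta^{\mathrm T}H\Delta=\sum(1+tx)\,\delta^2 .$$
In particular, $|\delta_e|\le\lambda$ for every $e$.

### B. The algorithm

Fix $\mu>1$, $0<\alpha<1/2$, $0<\beta<1$ and a centering tolerance $0<\eta\le1$. Implied constants may depend on these four parameters.

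*Algorithm 1: (Barrier method, [2], [3]):*
**given** $x:=x^0\in P^\circ$, $t:=t_0>0$ and $\epsilon>0$, **repeat**

1. *Centering:* While $\lambda>\eta$, replace $x$ by $x+\tau\Delta$, where $\tau$ is the first of $1,\beta,\beta^2,\dots$ such that $x+\tau\Delta\in P^\circ$ and $F_t(x+\tau\Delta)\le F_t(x)-\alpha\tau\lambda^2$.
2. *Stopping test:* If $3N/t<\epsilon$, return $x$.
3. *Increase:* Set $t:=\mu t$.

This is the method of [2], applied to the positions in $E$ with accuracy parameter $\epsilon/3$. The factor 3 allows for inexact centering. We measure the quality of the initial point by
$$\Gamma=F_{t_0}(x^0)-\inf_{P^\circ}F_{t_0}.$$
It is finite because no element exceeds $K$. It is zero when $x^0$ is the *first center*, that is, the minimizer of $F_{t_0}$.

## V. Complexity Analysis

We use three elementary inequalities:
$$\log(1+v)\le v\ \ (v>-1),\qquad v-\log(1+v)\le v^2\ \ (|v|\le\tfrac12),\qquad \exp v\le1+v+v^2\ \ (|v|\le1).\tag{5}$$

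### A. An identity for the Newton step

Let $x\in P^\circ$, and write any $z\in P$ as $z=x(1+u)$. Then $u\ge-1$, $xu\in W$ and $\sum xu=0$. Taking $h=xu$ in (4) gives
$$t\sum xu\log(x/a)=\sum u-\sum(1+tx)\,\delta u .$$
Since $f(z)-f(x)=D(z\,\|\,x)+\sum xu\log(x/a)$, we obtain
$$t\,\big(f(z)-f(x)\big)=t\,D(z\,\|\,x)+\sum u-\sum(1+tx)\,\delta u .\tag{6}$$
A lower bound on $D(z\,\|\,x)$ will give accuracy, and an upper bound will give progress.

### B. Accuracy and the number of outer iterations

*Lemma 1:* If $\lambda\le1$, then $t\,(f(x)-f^*)\le3N$.

*Proof:* Let $z$ minimize $f$ on $P$. Elementwise,
$$z\log(z/x)\ \ge\ z\delta+z-x\exp\delta\ \ge\ xu\,(1+\delta)-x\delta^2 .$$
The first step is the first inequality of (5) with $1+v=x\exp(\delta)/z$, and is trivial where $z=0$. The second step is the third inequality of (5). Summing and substituting in (6), we get
$$t\,\big(f^*-f(x)\big)\ge\sum(1-\delta)\,u-\sum tx\,\delta^2\ge-2N-1,$$
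because $0\le1-\delta\le2$, $u\ge-1$ and $\sum tx\,\delta^2\le\lambda^2\le1$. ∎

The matrix returned by Algorithm 1 is therefore $\epsilon$-optimal. Since $t$ grows geometrically, the number of centering steps is
$$L=\mathcal O\Big(\log\Big(2+\frac{N}{\epsilon t_0}\Big)\Big).\tag{7}$$

### C. Total number of Newton iterations

*Lemma 2:* If $\lambda>\eta$, the line search makes $\mathcal O(1+\lambda)$ trials and lowers $F_t$ by at least $\kappa(1+\lambda)$, where $\kappa=\alpha\beta\eta^2/8$.

*Proof:* Let $0<\tau\le1/(2+2\lambda)$ and $z=x+\tau\Delta$. Then $u=\tau\delta$ satisfies $|u|\le1/2$, so $z\in P^\circ$. By (5), $D(z\,\|\,x)\le\sum x(1+u)u=\sum xu^2$. Subtracting $\sum\log(1+u)$ from (6) and using (5) again gives
$$F_t(z)-F_t(x)\le\sum(1+tx)(u^2-\delta u)=-\tau(1-\tau)\lambda^2\le-\alpha\tau\lambda^2 .$$
Every such $\tau$ is thus acceptable. The search stops at some $\tau\ge\beta/(2+2\lambda)$, after $\mathcal O(\log(2+2\lambda))$ trials. The decrease is at least $\alpha\beta\lambda^2/(2+2\lambda)$, which is at least $\kappa(1+\lambda)$ because $\lambda/(1+\lambda)\ge\eta/2$. ∎

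*Proposition 2:* Algorithm 1 computes $\mathcal O(\Gamma+NL)$ Newton steps and line search trials in all.

*Proof:* Follow the value $F_t(x)$ through the run. It starts at $\Gamma+\inf F_{t_0}$. It never falls below $\inf F_{t_0}$, since $t\ge t_0$ and $f\ge f^*$. By Lemma 1, each increase of $t$ raises it by $(\mu-1)\,t\,(f(x)-f^*)\le3(\mu-1)N$. By Lemma 2, the decrements $\lambda_1,\lambda_2,\dots$ of the steps taken must therefore satisfy
$$\kappa\sum_k(1+\lambda_k)\le\Gamma+3(\mu-1)NL .$$
This bounds both the steps and the trials. Each centering computes just one further Newton step, for its final test. ∎

### D. Cost of a Newton iteration

Let $C$ be the $(m+n)\times|E|$ matrix that forms row and column sums. Then $\Delta=-H^{-1}(g+C^{\mathrm T}\nu)$ lies in $W$ and satisfies (4) whenever
$$CH^{-1}C^{\mathrm T}\nu=-CH^{-1}g .$$
This system is consistent, since $CH^{-1}C^{\mathrm T}$ and $C$ have the same range. As $H$ is diagonal and each column of $C$ has two nonzero elements, the system can be formed and solved by Gaussian elimination in $\mathcal O((m+n)^3)$ operations. A line search trial costs $\mathcal O(N)$.

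### E. Total complexity

*Theorem 2:* Let $A$ be almost scalable, and let $0<\epsilon\le1/2$. From any $x^0\in P^\circ$ and $t_0>0$, Algorithm 1 returns an $\epsilon$-optimal matrix in
$$\mathcal O\Big((m+n)^3\Big[\Gamma+mn\log\Big(2+\frac{mn}{\epsilon t_0}\Big)\Big]\Big)\tag{8}$$
operations. In particular:

1. If $t_0$ is a constant and the count begins at the first center, as in [2], then for every $K$ the complexity is
$$\mathcal O\big(mn(m+n)^3\log(mn/\epsilon)\big),\tag{9}$$
and hence (1) holds.
2. If $t_0=1/K$ and $x^0$ comes from Proposition 1, the entire computation from the input $(A,r,c)$ takes
$$\mathcal O\big(mn(m+n)^3\log(mn\max\{1,K\}/\epsilon)\big)$$
operations. This reduces to (9) when $K$ is bounded by a fixed power of $mn$.

*Proof:* Lemma 1 gives $\epsilon$-optimality. The bound (8) is the count in Proposition 2, with $L$ from (7), multiplied by the cost in Section V-D. In case 1, $\Gamma=0$, and (9) implies (1) because $m+n\le2mn$. In case 2, the left side of (3) equals $F_{t_0}(x^0)-F_{t_0}(x)$, so $\Gamma\le N+(2N+1)\log N$. The cost of finding $x^0$ is within the stated bound. ∎

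### F. Discussion

For $m\le n$, (9) is $\mathcal O(n^5\log(n/\epsilon))$, compared with $\mathcal O(n^6\log(n/\epsilon))$ in [2]. Neither case of Theorem 2 depends on the magnitudes of the elements of $A$, or on exact scalability. The elements of a belief matrix are probabilities, so $K\le mn$ and (9) covers the whole update. For other matrices, $K$ reflects a choice of units: multiplying $r$, $c$ and $x$ by a constant multiplies $f(x)-f^*$ by that constant.

We do not claim the fastest scaling algorithm. For instance, [16] attains error $\epsilon$ in the row and column sums of a square matrix in $\mathcal O(n^4\log(nK/\epsilon))$ steps. The self-concordant analysis also has a better dependence on the centering tolerance, which (1) treats as a constant. Lemma 1 shows that accurate centering is unnecessary, since $\eta=1$ already suffices.

## VI. Example

To illustrate the initial point, let $r=c=(1,1)$ and $R\ge2$, and consider
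$$A=\begin{bmatrix}1&\exp(-R)\\ \exp(-R)&1\end{bmatrix},\qquad x=\begin{bmatrix}1-\theta&\theta\\ \theta&1-\theta\end{bmatrix}.$$
At $t_0=1/K=1/2$, up to an additive constant,
$$F_{t_0}(x)=R\theta+\theta\log\theta+(1-\theta)\log(1-\theta)-2\log\big(\theta(1-\theta)\big).$$
Comparison with $\theta=1/R$ shows that the feasible point $\theta=1/2$ has $\Gamma\ge R/2-\mathcal O(\log R)$. Feasibility alone therefore does not control $\Gamma$. With zero potentials, the construction of Section III gives $Q=\{\theta\le2/R\}$ and selects $\theta=1/R$, for which $\Gamma$ is bounded independently of $R$.

## VII. Conclusions

The complexity bound of [2] follows from the identity (6). Bounding its KL term from below certifies accuracy, and bounding it from above guarantees progress. The barrier function, measured from the optimal value, then counts all the Newton steps at once. An initial point built from network flows extends the bound to the complete update of any almost scalable belief matrix.
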